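# The Exchange Rate Between Forgetting and Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a long-tailed dataset from Head to Tail reduces imbalance but introduces forgetting. We ask how much imbalance this forgetting is worth, and answer exactly in the worst case for convex losses. Suppose there are $N$ partitions with local imbalance factor $R$, and the continual learning penalty matches the curvature of each old class within factors $1\pm\delta$. Put $\kappa=(1+\delta)/(1-\delta)$. The worst-case ratio of the final balanced loss to the optimal one is $R\kappa^{N-1}$, and cross-entropy with distillation is a worst case. We then characterize the losses that escape this compounding: the ratio stays bounded in $N$ for some $\delta>0$ if and only if the Bregman divergence of the loss between two points is at most a constant times the sum of its values there. For quadratic penalties, the worst-case ratio over all $N$ is exactly $(R\kappa^2+1)^2/(4R\kappa^2)$, even when the losses are not quadratic. This equals the worst-case ratio of joint least-squares training at imbalance factor $R\kappa^2$.

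## 1 Introduction

In Long-Tailed Recognition (LTR), a few Head classes supply most of the training samples, while all classes count equally at evaluation. The imbalance factor $\mathrm{IF}$ is the ratio of the largest class size to the smallest.

Molahasani, Greenspan and Etemad [1] treat LTR as a Continual Learning (CL) problem. Their framework, CLTR, sorts the classes by size, splits them into $N$ partitions, and learns the partitions in turn with a CL method. Under an exponential class profile, each partition then has imbalance factor only $\mathrm{IF}^{1/N}$. They choose $N$ by minimizing an upper bound with one term for the remaining imbalance and one forgetting term for each transition.

That bound treats imbalance and forgetting as separate costs. Both, however, cause the final model to give the wrong importance to some classes. This suggests crossing the bridge of [1] in the opposite direction: *what imbalance factor would make joint training exactly as bad as a given continual learner?*

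We compare the two by their *price*, the worst-case ratio of the balanced training loss to its optimum. We describe a CL method by the mismatch $\kappa\ge1$ between its penalty and the curvature of the losses it protects. Our contributions are the following.

① **Exact rate for general penalties.** Each transition multiplies the effective imbalance factor by exactly $\kappa$. Cross-entropy with distillation realizes this rate with two parameters (Theorem 3.3).

② **When forgetting compounds.** A single inequality on the loss is necessary and sufficient for the price to stay bounded in $N$ at small mismatch (Theorem 3.4). It holds for the squared, Huber and label-smoothed losses, and fails for every nonconstant monotone margin loss.

③ **Exact rate for quadratic penalties.** Arbitrarily many transitions together multiply the effective imbalance factor by at most $\kappa^2$, and this is sharp (Theorem 3.6).

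④ **Number of partitions.** Quadratic penalties can remove the dependence on $\mathrm{IF}$. For cross-entropy with distillation we find the optimal $N$, and the dependence on $\mathrm{IF}$ remains (Corollary 3.7).

## 2 Related Work

Exact penalties are known to reproduce joint training for least squares [7] and generalized linear models [9]. For inexact penalties, the closest guarantees contain additive terms that depend on the trajectory [1, 6], treat two tasks [7], or assume a common linear model [8]. We know of no earlier exact worst-case ratio for these methods, and no characterization of the losses for which it is bounded in the number of tasks. Appendix A gives details and credits the tools we use.

## 3 Proposed Analysis

### 3.1 Sequential Training on Long-Tailed Distributions

Each class $c$ has a convex differentiable loss $L_c:\mathbb R^d\to[0,\infty)$. Up to normalization, the balanced loss is $L_{\rm bal}=\sum_cL_c$. The classes are divided into partitions $\mathcal C_1,\dots,\mathcal C_N$, and $t(c)$ is the index of the partition containing $c$.

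Class $c$ is trained with a weight $w_c\in[1,R]$. In CLTR, $w_c$ is proportional to the frequency of $c$ within its partition. The boundary rule of [1] gives $R=\mathrm{IF}^{1/N}$ for the continuous exponential profile.

Write $D_f(\theta,\theta')=f(\theta)-f(\theta')-\langle\nabla f(\theta'),\theta-\theta'\rangle$ for the Bregman divergence of $f$. Once class $c$ is learned, it is represented by a convex differentiable potential $\Psi_c$. Following the Bregman formulation of [1, 2], a *run* is any sequence

$$
\theta_t\in\arg\min_\theta\ \sum_{t(c)=t}w_cL_c(\theta)+\sum_{t(c)<t}w_cD_{\Psi_c}(\theta,\theta_{t-1}),\qquad t=1,\dots,N. \tag{1}
$$

The case $N=1$ is joint training at imbalance factor $R$. Two choices of potential correspond to the two routes of [1].

- **Parameter route.** Quadratic potentials $\Psi_c(\theta)=\frac12\theta^\top B_c\theta$ give online EWC and its non-diagonal variants [3, 4].
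- **Output route.** Let $L_c$ be the cross-entropy of a model whose logits are affine in $\theta$, such as a linearized network. Then $D_{L_c}(\theta,\theta')$ is the average of $\mathrm{KL}(p_{\theta'}\|p_\theta)$ over the inputs of class $c$. So $\Psi_c=b_cL_c$ gives distillation [5] on those inputs with weight $b_c$.

**Assumption 3.1.** For some $\delta\in[0,1)$ and every class $c$,
$$(1-\delta)D_{L_c}\le D_{\Psi_c}\le(1+\delta)D_{L_c}.$$
We call $\kappa=(1+\delta)/(1-\delta)$ the *mismatch*.

Any penalty with $b_-D_{L_c}\le D_{\Psi_c}\le b_+D_{L_c}$ and $b_->0$ takes this form, with $\kappa=b_+/b_-$, after its strength is multiplied by $2/(b_-+b_+)$.

**Definition 3.2.** Fix $R$, $\delta$ and a family of losses and potentials satisfying Assumption 3.1. Its *price* $\rho_N$ is the least constant such that
$$L_{\rm bal}(\theta_N)\le\rho_N\inf_\theta L_{\rm bal}(\theta)$$
for every $N$-partition instance in the family and every run.

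### 3.2 Convex Case: Baseline Analysis

We begin with no further restriction on the losses or potentials.

> **Theorem 3.3.** For the family of all instances and every $N\ge1$,
> $$\rho_N=R\,\kappa^{N-1}.$$
> The price is the same for the subfamily of cross-entropy losses with affine logits, $d=2$, and distillation weights $b_c\in[1-\delta,1+\delta]$. The proof is in Appendix C.2.

Joint training at imbalance factor $R$ has price $R$. The continual learner is therefore exactly as bad as joint training at imbalance factor $R\kappa^{N-1}$.

The errors need not vary between classes. If all classes share one distillation weight $b$, the price is still at least $\max(b,1/b)^{N-1}$ (Appendix C.2). Over-regularization and under-regularization both compound.

### 3.3 Which Losses Make Forgetting Compound

For a convex differentiable $\varphi:\mathbb R^n\to[0,\infty)$, let $\Gamma(\varphi)\in[0,\infty]$ be the least constant with

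$$
D_\varphi(z,x)\le\Gamma(\varphi)\,\big(\varphi(z)+\varphi(x)\big)\qquad\text{for all }z,x. \tag{2}
$$

The *family generated by $\varphi$* has class losses that are finite sums $L_c(\theta)=\sum_i\lambda_i\varphi(A_i\theta+y_i)$ with $\lambda_i\ge0$. Its potentials are arbitrary, subject to Assumption 3.1.

> **Theorem 3.4.** Consider the family generated by $\varphi$, and write $\Gamma=\Gamma(\varphi)$.
>
> (i) If $\Gamma<\infty$ and $\delta\Gamma<1$, then for every $N$,
> $$\rho_N\le R\left(\frac{1+\delta\Gamma}{1-\delta\Gamma}\right)^2.$$
>
> (ii) If $\Gamma=\infty$, then $\rho_N\to\infty$ for every $\delta>0$, even with $R=1$ and $d=1$. If $\varphi$ also has a zero, then $\rho_N=\Omega((1+\delta)^N)$.
>
> Hence $\sup_N\rho_N<\infty$ for some $\delta>0$ if and only if $\Gamma<\infty$. The proof is in Appendix C.3.

**Remark 3.5 (Common losses).** The criterion is easy to check (Appendix C.4).

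| Loss | $\Gamma$ |
|---|---|
| Squared, Huber | $\le2$ |
| $\lvert z\rvert^p$, $p>1$ | $\le2\max(1,p-1)$ |
| Cross-entropy with all target probabilities $\ge\varepsilon$ | $\le1/\varepsilon$ |
| Cross-entropy with hard labels | $\infty$ |
| Logistic, exponential, squared hinge | $\infty$ |

In particular, label smoothing stops the compounding of Theorem 3.3 once $\delta<\varepsilon$.

### 3.4 Exact Guarantee for Quadratic Penalties

Define the Kantorovich function
$$K(x)=\frac{(x+1)^2}{4x},\qquad x\ge1.$$
For least-squares losses, joint training at imbalance factor $R$ has price $K(R)$. This is a form of the classical Kantorovich–Wielandt inequality [12]. The same function gives the price of the parameter route.

> **Theorem 3.6.** Consider the family with potentials $\Psi_c(\theta)=\frac12\theta^\top B_c\theta$, $B_c\succeq0$, and arbitrary losses satisfying Assumption 3.1. For every $N\ge2$,
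> $$K(R\kappa)\le\rho_N\le K(R\kappa^2),\qquad\text{and}\qquad\lim_{N\to\infty}\rho_N=K(R\kappa^2).$$
> Both the lower bound and the limit already hold for least squares with $d=2$. The proof is in Appendix C.5.

One transition can cost a factor $\kappa$ of imbalance, but any number of transitions costs at most $\kappa^2$. The matrices $B_c$ may be singular and need not commute. The classes need not be similar or share a minimizer.

For $R=1$, the limit is
$$K(\kappa^2)=\left(\frac{1+\delta^2}{1-\delta^2}\right)^2=1+4\delta^2+O(\delta^4).$$
The total cost of forgetting is thus of second order in $\delta$. In Theorem 3.3, every single transition has a first-order cost.

### 3.5 Number of Partitions

> **Corollary 3.7.** Let $R=\mathrm{IF}^{1/N}$ and $\delta>0$.
>
> (i) For cross-entropy with distillation, the price is minimized by the least $N^\star\ge1$ with $N^\star(N^\star+1)\ge\log\mathrm{IF}/\log\kappa$. It improves on joint training if and only if $\mathrm{IF}>\kappa^2$. As $\mathrm{IF}\to\infty$,
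> $$\rho_{N^\star}=(1+o(1))\,\kappa^{-1}\exp\!\big(2\sqrt{\log\mathrm{IF}\,\log\kappa}\big).$$
>
> (ii) For quadratic penalties, every $N\ge\max(2,\log_2\mathrm{IF})$ gives $\rho_N\le K(2\kappa^2)$.
>
> The proof is in Appendix C.6.

The tradeoff described in [1] is therefore real for distilled cross-entropy. For quadratic penalties, the cost of additional partitions saturates.

## 4 Discussion

**Illustration.** Take $\mathrm{IF}=100$ and $\delta=0.2$, so that $\kappa=1.5$. The following values are evaluations of our formulas.

| $N$ | 2 | 3 | 10 | $\to\infty$ |
|---|---|---|---|---|
| Distilled cross-entropy (exact price) | 15.0 | 10.4 | 60.9 | $\infty$ |
| Quadratic penalty (upper bound) | 6.14 | 3.13 | 1.46 | 1.17 |

**Limitations.** The results concern worst-case training loss for convex models with exactly solved stages. They do not address test accuracy. Assumption 3.1 requires the penalty to detect every direction in which an old loss curves, which can fail when distillation uses only Tail inputs.

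We do not determine the exact price at finite $N$ in Theorem 3.6, or the behavior in Theorem 3.4 when $1\le\delta\Gamma<\infty$. We also do not claim that centering the penalty as in Assumption 3.1 gives the best regularization strength.

## 5 Conclusion

We measured forgetting in units of class imbalance. A learner with mismatch $\kappa$ multiplies the effective imbalance factor by $\kappa^{N-1}$ in general, and by at most $\kappa^2$ if its penalties are quadratic. Both rates are sharp. For a given loss and small mismatch, inequality (2) decides whether the cost of adding partitions stays bounded.

# Appendix

## A Related Works

**Long-tailed recognition.** The Head-to-Tail scheme, the rule $R=\mathrm{IF}^{1/N}$, and the idea of trading imbalance against forgetting come from [1]. The bound there charges each transition in proportion to the decrease in the current task's loss, and has no matching lower bound. Our prices depend only on $R$, $\delta$, $N$ and the loss family.

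**Continual learning.** Yin et al. [6] view quadratic penalties as approximate Taylor expansions of old losses. Their convex guarantee has an additive error that is linear in the Hessian error and involves the distances between task solutions. Heckel [7] analyzes sketched penalties for two tasks and notes that errors accumulate over longer sequences. Zhao et al. [8] bound the effect of approximate penalty matrices in linear regression with a common true parameter and commuting covariances. Recent work bounds forgetting for losses with quadratic upper bounds [10] and gives recovery guarantees for dependent tasks [11]. Theorem 3.6 instead gives the optimal multiplicative constant, for non-quadratic losses and unrelated tasks.

**Tools.** Lemma C.1 combines the equivalence of mirror descent and follow-the-leader methods [13] with the be-the-leader inequality [14]. The upper bound in Theorem 3.3 is the usual error compounding of repeated coreset compression [15]; the matching lower bound is our contribution. The one-sided shape of the logistic loss is also a known obstacle for coresets [16]. Lemma C.2 combines interpolation inequalities in the manner of [17]. The sequence $y_t\asymp t^{-1/2}$ in Appendix C.5 is modeled on the near-extremizer of Hardy's inequality.

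## B Notation

For a fixed run we use the following.

- $T_t=\sum_{t(c)=t}w_cL_c$ is the task loss at stage $t$.
- $F_t=T_1+\dots+T_t$ and $F=F_N$. Thus $L_{\rm bal}\le F\le R\,L_{\rm bal}$.
- $P_t=\sum_{t(c)\le t}w_c\Psi_c$ is the accumulated potential, with $P_0=0$.
- $\hat L_c=L_c-D_{L_c}(\cdot,\theta_{t(c)})+D_{\Psi_c}(\cdot,\theta_{t(c)})$ is the *surrogate* of class $c$. It differs from $\Psi_c$ by an affine function, and it has the value and gradient of $L_c$ at $\theta_{t(c)}$.
- $S_t=\sum_{t(c)\le t}w_c\hat L_c$, with $S_0=0$. Also $G_t=S_{t-1}+T_t$ and $V_t=S_t(\theta_t)$.
- $\operatorname{sp}(z)=\log(1+e^z)$.

Adding an affine function to a potential does not change (1), and we do so freely.

## C Proofs

### C.1 The Objective Minimized by a Run

**Lemma C.1.** For every $t$:

(a) $\theta_t$ minimizes both $G_t$ and $S_t$. Moreover $G_t(\theta_t)=V_t$ and $S_t=V_t+D_{P_t}(\cdot,\theta_t)$.

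(b) $V_t\ge\sum_{i\le t}T_i(\theta_i)\ge0$.

*Proof.* We use induction on $t$. By (a) at stage $t-1$, or trivially if $t=1$, the function $G_t$ differs from the objective in (1) by a constant. So $\theta_t$ minimizes $G_t$, and $\nabla G_t(\theta_t)=0$.

The functions $S_t$ and $G_t$ have the same value and gradient at $\theta_t$, and $S_t-P_t$ is affine. This gives (a).

Finally, $V_1=T_1(\theta_1)$, and for $t\ge2$ we have $V_t=S_{t-1}(\theta_t)+T_t(\theta_t)\ge V_{t-1}+T_t(\theta_t)$. This gives (b). ∎

### C.2 Proof of Theorem 3.3

**Theorem 3.3 (restated).** *The price is $R\kappa^{N-1}$, both for all instances and for distilled cross-entropy with $d=2$.*

*Proof Sketch.* Each stage distorts the current objective by a factor in $[1-\delta,1+\delta]$. For the lower bound, each intermediate class has negligible loss far from the origin, yet multiplies the apparent slope of a Head loss by its distillation weight. The last class then forces a choice between two Head losses, and the learner sacrifices the wrong one.

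*Proof.* **Upper bound.** By Lemma C.1,
$$
G_t=V_t+D_{P_{t-1}}(\cdot,\theta_t)+D_{T_t}(\cdot,\theta_t),\qquad
S_t=V_t+D_{P_{t-1}}(\cdot,\theta_t)+D_{P_t-P_{t-1}}(\cdot,\theta_t).
$$
All terms are nonnegative, so Assumption 3.1 gives $(1-\delta)G_t\le S_t\le(1+\delta)G_t$. Since $G_1=F_1$ and $G_{t+1}=S_t+T_{t+1}$, induction yields
$$(1-\delta)^{N-1}F\le G_N\le(1+\delta)^{N-1}F.$$
The point $\theta_N$ minimizes $G_N$. Hence, for every $u$,
$$L_{\rm bal}(\theta_N)\le F(\theta_N)\le\kappa^{N-1}F(u)\le R\kappa^{N-1}L_{\rm bal}(u).$$

**A one-dimensional chain.** With $k$ classes, a sample whose correct logit is $\log(k-1)-z$ and whose other logits vanish has cross-entropy $\operatorname{sp}(z)$. We may therefore use averages of functions $\operatorname{sp}(\text{affine})$ as class losses.

Let $N\ge2$. Fix a class weight $w$, a distillation weight $b$ and a slope $a>0$. We build one class for each stage $t<N$, in one real variable $z$. Write $\sigma_t=\lim_{z\to\infty}S_t'(z)$.

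The first loss is
$$L_1(z)=\tfrac12\big[\operatorname{sp}(2az)+\operatorname{sp}(-2az)\big].$$
It is strictly convex, is minimized at $0$, and equals $a|z|+O(1)$. Hence $\sigma_1=wba$, and every $S_t$ below is strictly convex.

Given $S_{t-1}$, pick $\tau>\theta_{t-1}$ and set
$$\gamma=S_{t-1}'(\tau)>0,\qquad L_t(z)=\operatorname{sp}\big(2\gamma(\tau-z)/w\big).$$
Then $wL_t'(\tau)=-\gamma$, so $\theta_t=\tau$ by Lemma C.1. As $z\to\infty$,
$$w\hat L_t'(z)=-\gamma+b\big(wL_t'(z)+\gamma\big)\longrightarrow(b-1)\gamma.$$
Thus $\sigma_t=\sigma_{t-1}+(b-1)\gamma$. Taking $\tau$ large makes $\gamma$ as close to $\sigma_{t-1}$ as we wish. So $\sigma_{N-1}$ can be made arbitrarily close to $wab^{N-1}$. Note that $L_2,\dots,L_{N-1}$ are decreasing.

**Lower bound for $N\ge2$.** Fix $0<r<R\kappa^{N-1}$ and write $\theta=(\theta^+,\theta^-)$. In the first $N-1$ partitions, run one chain on each coordinate, with
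$$(w,b,a)=(R,1+\delta,1)\ \text{ on }\theta^+,\qquad(w,b,a)=(1,1-\delta,r)\ \text{ on }\theta^-.$$
Then $S_{N-1}=S^+(\theta^+)+S^-(\theta^-)$. Since $r(1-\delta)^{N-1}<R(1+\delta)^{N-1}$, we can arrange that the limiting slopes satisfy $\sigma^-<\sigma^+$. Fix these chains.

For large $z$, put $\gamma=(S^-)'(z)\in(0,\sigma^-)$ and let $z'$ solve $(S^+)'(z')=\gamma$. Because $\sigma^-<\sigma^+$, the point $z'$ exists and stays bounded as $z\to\infty$. Give the last partition one class, of weight $1$, with loss
$$\operatorname{sp}\big(2\gamma(z+z'-\theta^+-\theta^-)\big).$$
Its gradient at $(z',z)$ is $-(\gamma,\gamma)$, so $\theta_N=(z',z)$.

The Head loss on $\theta^-$ gives $L_{\rm bal}(\theta_N)\ge rz$, while $L_{\rm bal}(z+z',0)=z+O(1)$. Letting $z\to\infty$ shows $\rho_N\ge r$.

**Lower bound for $N=1$.** Fix $0<r<R$. Use $L_1$ with $a=1$ and weight $R$, together with $\operatorname{sp}(r(M-z))$ of weight $1$. The minimizer satisfies $0<R\tanh z<r$, so it stays bounded as $M\to\infty$. Its balanced loss is $rM+O(1)$, against $M+O(1)$ at $z=M$. ∎

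**A common distillation weight.** Take one chain with $w=a=1$, followed by the loss $\operatorname{sp}(r(M-z))$, and let $M\to\infty$. Stationarity reads
$$S_{N-1}'(\theta_N)=r\operatorname{sp}'\big(r(M-\theta_N)\big).$$
If $r<\sigma_{N-1}$, then $\theta_N$ stays bounded, and comparison with $z=M$ gives price at least $r$. If $r>\sigma_{N-1}$, then $\theta_N\ge M-O(1)$, and comparison with $z=0$ gives price at least $1/r$. Since $\sigma_{N-1}$ can be arbitrarily close to $b^{N-1}$, the price is at least $\max(b,1/b)^{N-1}$.

### C.3 Proof of Theorem 3.4

**Theorem 3.4 (restated).** *If $\delta\Gamma<1$, then $\rho_N\le R(1+\delta\Gamma)^2/(1-\delta\Gamma)^2$. If $\Gamma=\infty$ and $\delta>0$, then $\rho_N\to\infty$, at rate $\Omega((1+\delta)^N)$ when $\varphi$ has a zero.*

*Proof Sketch.* Inequality (2) bounds the error of a surrogate using the loss of its class at the time it was learned. Lemma C.1(b) controls the sum of those losses. If (2) fails, some classes have a large gradient and almost no loss. A sequence of them inflates the penalty until the last class cannot be learned.

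*Proof of (i).* Put $\varepsilon=\delta\Gamma$. Inequality (2) is preserved by affine substitutions and nonnegative sums, so it holds for each $L_c$ with constant $\Gamma$. Hence
$$|\hat L_c(\theta)-L_c(\theta)|\le\delta D_{L_c}(\theta,\theta_{t(c)})\le\varepsilon\big(L_c(\theta)+L_c(\theta_{t(c)})\big).$$
Summing with weights $w_c$ and applying Lemma C.1(b) gives
$$|S_N-F|\le\varepsilon(F+V_N).$$
For any $u$, Lemma C.1(a) now yields
$$V_N\le S_N(u)\le(1+\varepsilon)F(u)+\varepsilon V_N,\qquad V_N=S_N(\theta_N)\ge(1-\varepsilon)F(\theta_N)-\varepsilon V_N.$$
Therefore
$$F(\theta_N)\le\frac{1+\varepsilon}{1-\varepsilon}V_N\le\left(\frac{1+\varepsilon}{1-\varepsilon}\right)^2F(u).$$
The claim follows from $L_{\rm bal}\le F\le R\,L_{\rm bal}$. ∎

*Proof of (ii).* We first extract two scalar functions from $\varphi$.

Given $\varepsilon>0$, choose $z,x$ with $D_\varphi(z,x)>(1+1/\varepsilon)(\varphi(z)+\varphi(x))$, and put $f_0(s)=\varphi(z+s(x-z))$. Since $D_\varphi(z,x)=f_0(0)-f_0(1)+f_0'(1)$, we have $f_0'(1)>(f_0(0)+f_0(1))/\varepsilon\ge0$. So $f=f_0/f_0'(1)$ satisfies

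$$
f(0),\,f(1)\le\varepsilon,\qquad f'(1)=1,\qquad f'(s)\le\frac{\varepsilon}{1-s}\quad(s<1). \tag{3}
$$

The last inequality follows from convexity and $f\ge0$.

Next fix $\Lambda>1$. The function $\varphi$ is convex and nonconstant, hence unbounded above. Some restriction $h$ of $\varphi$ to a line therefore has $h(1)>\Lambda h(0)$. By convexity, $h'(1)>0$.

We use one class per partition, with weight $1$ and $\Psi_t=bL_t$, where $b=1+\delta$. Let
$$L_1(\theta)=h(\theta-\theta_1)+h(\theta_1-\theta).$$
This function is coercive and is minimized at $\theta_1$ by symmetry. Fix $\theta_1>2$ so large that $L_1'(2)<0$. Neither $h$ nor $L_1$ depends on $N$ or $\varepsilon$.

For $N\ge3$, take equally spaced points $2=\theta_2>\dots>\theta_N=1$. Define recursively, for $2\le t\le N$,
$$
g_t=b\sum_{i<t}\big(L_i'(\theta_{t-1})-L_i'(\theta_t)\big),\qquad
L_t(\theta)=\begin{cases}g_t\theta_t\,f(\theta/\theta_t),&t<N,\\[2pt] g_N\,h(\theta)/h'(1),&t=N.\end{cases}
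$$
Every summand of $g_t$ is nonnegative by convexity, so these losses belong to the family. Also $L_t'(\theta_t)=g_t$, which is the optimality condition for (1). Thus $(\theta_t)$ is a run.

We have $g_2=-bL_1'(2)>0$. For $t\ge3$, keep only the summand $i=t-1$. Since $1-\theta_t/\theta_{t-1}\ge1/(2N)$, (3) gives
$$g_t\ge b(1-2N\varepsilon)\,g_{t-1}.$$
Suppose $b(1-2N\varepsilon)\ge1$. Then $g_t\le g_N$, so $L_t(0)\le2\varepsilon g_N$ for $2\le t<N$. Using $L_{\rm bal}(\theta_N)\ge g_Nh(1)/h'(1)$, we obtain

$$
\frac{L_{\rm bal}(0)}{L_{\rm bal}(\theta_N)}\le\frac{h(0)}{h(1)}+\frac{h'(1)}{h(1)}\left(\frac{L_1(0)}{g_2\,[b(1-2N\varepsilon)]^{N-2}}+2N\varepsilon\right).
$$

Letting $\varepsilon\to0$ at fixed $N$ gives
$$\frac1{\rho_N}\le\frac{h(0)}{h(1)}+\frac{h'(1)L_1(0)}{h(1)\,g_2}\,b^{-(N-2)}.$$
Hence $\liminf_N\rho_N\ge\Lambda$, and $\Lambda$ was arbitrary. If $\varphi$ has a zero, choose $h$ with $h(0)=0$ to get the exponential rate. ∎

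### C.4 Verification of Remark 3.5

Let $\varphi$ be even on $\mathbb R$ with $x\varphi'(x)\le p\,\varphi(x)$. The tangent at $x$, evaluated at $-z$, gives $-\varphi'(x)z\le\varphi(z)-\varphi(x)+x\varphi'(x)$. Hence
$$D_\varphi(z,x)\le2\varphi(z)+2(p-1)\varphi(x).$$
This covers $|z|^p$, and the squared and Huber losses with $p=2$.

For cross-entropy with softmax output $\pi$ and all target probabilities at least $\varepsilon$,
$$D_\varphi(z,x)=\mathrm{KL}\big(\pi(x)\|\pi(z)\big)\le\max_j\big(-\log\pi_j(z)\big)\le\varphi(z)/\varepsilon.$$

If $\varphi$ is nonincreasing on $\mathbb R$ and $\varphi'(x)<0$, then $D_\varphi(z,x)\to\infty$ as $z\to\infty$, while $\varphi(z)\le\varphi(x)$. So $\Gamma=\infty$. Hard-label cross-entropy has this form as a function of the correct logit. ∎

### C.5 Proof of Theorem 3.6

**Theorem 3.6 (restated).** *For quadratic potentials and $N\ge2$, we have $K(R\kappa)\le\rho_N\le K(R\kappa^2)$, and $\rho_N\to K(R\kappa^2)$.*

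*Proof Sketch.* The final model solves one least-squares problem whose targets are perturbed class minimizers. Lemma C.1(b) bounds the whole perturbation by $\delta$ times the residual of that problem, for any $N$. This accounts for one factor $\kappa$. Removing the class weights costs $R$. Passing from the quadratics to the true losses costs the second factor $\kappa$, through the following lemma.

We use two standard facts [18, Theorems 2.1.5 and 2.1.12]. If $0\le D_f(y,x)\le\frac\Delta2\|y-x\|^2$ for all $x,y$, with $\Delta>0$, then

$$
D_f(y,x)\ge\frac{\|\nabla f(y)-\nabla f(x)\|^2}{2\Delta}. \tag{4}
$$

If $\ell$ is $m$-strongly convex and $M$-smooth with minimizer $a$, then

$$
\big\langle\nabla\ell(x)-m(x-a),\ M(x-a)-\nabla\ell(x)\big\rangle\ge0. \tag{5}
$$

**Lemma C.2.** Let $\ell\ge0$ be $m$-strongly convex and $M$-smooth, with minimizer $a$. For all vectors $z,U$ and all $s\in(0,1)$,
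$$\ell(a+z+U)-(1-s^2)\,\ell(a+z)\ \ge\ \frac{m(1+s)\|U+sz\|^2-M(1-s)\|U-sz\|^2}{4s}.$$

*Proof.* Subtracting $\ell(a)$ from $\ell$ can only decrease the left side. So assume $a=0$ and $\ell(0)=0$. Put $f=\ell-\frac m2\|\cdot\|^2$ and $\Delta=M-m$. We claim that

$$
f(z+U)-(1-s^2)f(z)\ge-\frac{\Delta(1-s)}{4s}\|U-sz\|^2. \tag{6}
$$

If $\Delta=0$, then $f=0$ and (6) holds. Otherwise let $p=\nabla f(z)$ and $q=\nabla f(z+U)$. Since $f(0)=0$ and $\nabla f(0)=0$, three applications of (4) give
$$
f(z+U)\ge f(z)+\langle p,U\rangle+\frac{\|q-p\|^2}{2\Delta},\qquad
f(z+U)\ge\frac{\|q\|^2}{2\Delta},\qquad
0\ge f(z)-\langle p,z\rangle+\frac{\|p\|^2}{2\Delta}.
$$
Add these with weights $1-s$, $s$ and $s(1-s)$. Since $(1-s)\|q-p\|^2+s\|q\|^2\ge s(1-s)\|p\|^2$, we get
$$f(z+U)-(1-s^2)f(z)\ge(1-s)\Big(\langle p,U-sz\rangle+\frac s\Delta\|p\|^2\Big).$$
Minimizing the right side over $p$ proves (6). To finish, add to (6) the identity
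$$\frac m2\Big(\|z+U\|^2-(1-s^2)\|z\|^2\Big)=\frac{m(1+s)\|U+sz\|^2-m(1-s)\|U-sz\|^2}{4s}.\qquad∎$$

*Proof of Theorem 3.6.* **Step 1: coordinates.** Write $B_c=X_c^\top X_c$ with $X_c$ of full row rank. By Assumption 3.1, $L_c$ is affine along every line parallel to $\ker X_c$. Being nonnegative, it is constant on those lines.

So $L_c(\theta)=\ell_c(X_c\theta)$, where $\ell_c\ge0$ is $m$-strongly convex and $M$-smooth with $m=1/(1+\delta)$ and $M=1/(1-\delta)$. Define
$$a_c=\arg\min\ell_c,\qquad x_c=X_c\theta_{t(c)},\qquad g_c=\nabla\ell_c(x_c),\qquad v_c=x_c-g_c.$$
Dividing (5) by $mM$ gives $\langle\delta g_c-(v_c-a_c),\,\delta g_c+(v_c-a_c)\rangle\ge0$. That is,

$$
\|v_c-a_c\|\le\delta\|g_c\|. \tag{7}
$$

Dropping the index $c$ will denote stacking over all classes. For stacked vectors, write $\langle y,y'\rangle_w=\sum_cw_c\langle y_c,y_c'\rangle$.

**Step 2: an angle bound independent of $N$.** Completing the square,
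$$\hat L_c(\theta)=L_c(\theta_{t(c)})-\tfrac12\|g_c\|^2+\tfrac12\|X_c\theta-v_c\|^2.$$
Let $r=X\theta_N-v$. Lemma C.1(a) says that $r$ is $w$-orthogonal to the range of $X$. Lemma C.1(b) says that $\|g\|_w\le\|r\|_w$.

Let $z=X\theta_N-a$. By (7), $\|z-r\|_w=\|v-a\|_w\le\delta\|r\|_w$. With $\lambda=1-\delta^2$, this reads $2\langle z,r\rangle_w\ge\|z\|_w^2+\lambda\|r\|_w^2$. Therefore
$$\|z-\lambda r\|_w^2\le(1-\lambda)\|z\|_w^2=\delta^2\|z\|_w^2.$$
Fix any $u\in\mathbb R^d$ and put $U=X(u-\theta_N)$. Then
$$|\langle z,U\rangle_w|=|\langle z-\lambda r,U\rangle_w|\le\delta\|z\|_w\|U\|_w.$$
Hence both $\|U\pm sz\|_w^2$ lie between $1-\delta$ and $1+\delta$ times $\|U\|_w^2+s^2\|z\|_w^2$. Since $1\le w_c\le R$, the unweighted norms satisfy

$$
\|U-sz\|^2\le R\kappa\,\|U+sz\|^2. \tag{8}
$$

**Step 3: the upper bound.** Apply Lemma C.2 to each $\ell_c$ with the vectors $z_c,U_c$. Summing over $c$ and using (8) and $M=\kappa m$,
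$$L_{\rm bal}(u)-(1-s^2)L_{\rm bal}(\theta_N)\ge\frac{m\big[(1+s)-R\kappa^2(1-s)\big]}{4s}\,\|U+sz\|^2.$$
The right side is nonnegative whenever $(1+s)/(1-s)\ge R\kappa^2$. The infimum of $1/(1-s^2)$ over such $s\in(0,1)$ is $K(R\kappa^2)$. This proves $\rho_N\le K(R\kappa^2)$.

**Step 4: sharpness as $N\to\infty$.** Let $y_1=1$ and $y_t=\frac{2t-2}{2t-1}\,y_{t-1}$. The sequence $ty_t^2$ decreases and $(2t-1)y_t^2$ increases, so
$$\frac1{2t-1}\le y_t^2\le\frac1t.$$
Write $\theta=(\xi,\eta)$. For $t\ge2$, define the residuals
$$e_t^+=\xi-y_t(\eta+1),\qquad e_t^-=\xi+\kappa y_t(\eta-1).$$
For $t=1$, use $e_1^+=\xi-\eta-(1+\kappa)$ and $e_1^-=\xi+\kappa\eta-(1+\kappa)$. Partition $t$ has two classes:
$$L_{t,+}=\frac{(e_t^+)^2}{2R}\ \text{ with weight }R,\qquad L_{t,-}=\frac{(e_t^-)^2}{2}\ \text{ with weight }1.$$
Their potentials are $(1\pm\delta)L_{t,\pm}$. Partition $t$ thus adds the following matrix to the Hessian of the penalty:
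$$(1+\delta)\begin{pmatrix}1&-y_t\\-y_t&y_t^2\end{pmatrix}+(1-\delta)\begin{pmatrix}1&\kappa y_t\\\kappa y_t&\kappa^2y_t^2\end{pmatrix}.$$
This matrix is diagonal, with first entry $2$.

We claim that $\theta_t=((1+\kappa)y_t,\,0)$. For $t=1$, both residuals vanish there. For $t\ge2$, the residuals there are $e_t^+=\kappa y_t$ and $e_t^-=y_t$, so $\nabla T_t=((1+\kappa)y_t,\,0)$. The gradient of the objective in (1) is therefore
$$(1+\kappa)\big(y_t+2(t-1)(y_t-y_{t-1}),\ 0\big)=0.$$
Each stage is strictly convex, which proves the claim.

Let $Y=\sum_{t=2}^Ny_t^2$, which tends to infinity with $N$. For fixed $\eta$,
$$L_{\rm bal}(0,\eta)=\frac Y2\Big[\frac{(1+\eta)^2}{R}+\kappa^2(1-\eta)^2\Big]+O(1).$$
Moving from $(0,0)$ to $\theta_N$ changes each of the $2N$ residuals by $(1+\kappa)y_N$. By the triangle inequality, $\sqrt{L_{\rm bal}}$ changes by at most $(1+\kappa)\sqrt N\,y_N\le1+\kappa$. Hence
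$$L_{\rm bal}(\theta_N)=\frac Y2\big(R^{-1}+\kappa^2+o(1)\big).$$
For $A,B>0$ we have $\min_\eta[A(1+\eta)^2+B(1-\eta)^2]=4AB/(A+B)$. Taking $A=1/R$ and $B=\kappa^2$ gives
$$\liminf_N\rho_N\ge\frac{(A+B)^2}{4AB}=K(R\kappa^2).$$

**Step 5: one transition.** Give the Head the loss $\xi^2/2$ with weight $R$ and the loss $R\kappa\,\eta^2/2$ with weight $1$. Let their potentials be $1+\delta$ and $1-\delta$ times these losses, respectively. Then $\theta_1=0$, and the penalty is $\frac12R(1+\delta)\|\theta\|^2$.

Give the second partition the loss $\mu(\xi+\eta-2)^2$, with weight $1$ and an exact potential. Give all later partitions zero loss. As $\mu\to\infty$ we have $\theta_N\to(1,1)$, where the Head losses sum to $(1+R\kappa)/2$. The minimum of $L_{\rm bal}$ on the line $\xi+\eta=2$ is $2R\kappa/(1+R\kappa)$. The ratio of these two values is $K(R\kappa)$. ∎

### C.6 Proof of Corollary 3.7

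Each partition in the lower bound of Theorem 3.3 uses at most one class of weight $R$ and one of weight $1$. Classes of intermediate weight can be given constant losses, which do not affect the limiting ratio. The bound therefore applies to the exponential profile.

For (i), Theorem 3.3 gives
$$\log\rho_N=\frac{\log\mathrm{IF}}{N}+(N-1)\log\kappa.$$
Thus $\rho_{N+1}<\rho_N$ exactly when $N(N+1)<\log\mathrm{IF}/\log\kappa$. This identifies $N^\star$ and shows that $N^\star>1$ exactly when $\mathrm{IF}>\kappa^2$. With $N_0=\sqrt{\log\mathrm{IF}/\log\kappa}$,
$$\log\rho_N=2\sqrt{\log\mathrm{IF}\,\log\kappa}-\log\kappa+\frac{(N-N_0)^2}{N}\log\kappa.$$
Since $|N^\star-N_0|\le1$, the last term at $N=N^\star$ tends to zero as $\mathrm{IF}\to\infty$.

For (ii), $N\ge\log_2\mathrm{IF}$ gives $R\le2$. The claim follows from Theorem 3.6 because $K$ is increasing. ∎
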